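# Finite-Action Single-Index Bandits at the Linear Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang and Luo (2025) handle payoff-dependent delays in linear bandits without estimating the parameter. They compute confidence intervals for the actions in a *volumetric spanner* and carry them to all other actions through signed linear combinations. We bring this idea to single-index bandits, where the expected loss is an unknown increasing function of an unknown linear score. For any fixed set of $K$ actions in $\mathbb R^n$, and any link whose slopes vary by a factor of at most $\kappa$, we give a polynomial-time algorithm with regret $\tilde O(\kappa^{3/2}\sqrt{nT\log K})$ over $T$ rounds. For constant $\kappa$ this is the minimax rate of linear bandits, up to factors logarithmic in $n$ and $T$. The algorithm estimates neither the link nor the parameter. Its main tool is an error certificate that holds for every action under every admissible link, is small for most actions, and can be checked at a cost nearly linear in $n$.

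## 1 Introduction

In a stochastic linear bandit with $K$ actions in $\mathbb R^n$, the features reduce the regret from $\sqrt{KT}$ to about $\sqrt{nT\log K}$ (Auer, 2002; Lattimore and Szepesvári, 2020). Often, however, a linear score ranks the actions correctly without being equal to their loss. Recovery time may increase with a clinical risk score, for instance, along a curve that nobody knows. The *single-index* model describes this situation: action $a$ has expected loss $f(\langle a,\theta\rangle)$, and both $\theta$ and the increasing *link* $f$ are unknown.

Kang et al. (2025) obtain regret $\tilde O(nK^{3/2}\sqrt T)$ in this model when the actions are drawn independently from a known density. They leave adversarially chosen actions open. Other results need a ball or a convex body as the action set.

None of these results recovers the rate of linear bandits on a finite set. Even a bound of order $n\sqrt T$ would be no better than discarding the features whenever $K\le n^2$. We therefore ask: *is regret $\sqrt{nT\log K}$ achievable on an arbitrary fixed action set when the link is unknown?*

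**Contributions.** We show that it is, up to logarithmic factors, for every link with a bounded slope ratio $\kappa$.

- Section 3 begins with a known link. We show that confidence intervals on a volumetric spanner, queried at random accuracies, give regret $\tilde O(\kappa\sqrt{nT\log K})$. The link need not be smooth, and there is no warm-up term.
- Section 4 contains the main result. For an unknown link, a polynomial-time algorithm has regret $\tilde O(\kappa^{3/2}\sqrt{nT\log K})$. Its regret is also $\tilde O(\kappa^3n\log K/\Delta_{\min})$, where $\Delta_{\min}$ is the smallest positive gap.
- Section 5 shows that the worst-case dependence on $n$, $T$ and $K$ is optimal up to logarithms in $n$ and $T$. A factor $\sqrt\kappa$ separates our upper and lower bounds. That section also extends the result to risk criteria and to payoff-dependent delays.

**Related works.** Generalized linear bandits with a known link go back to Filippi et al. (2010). For finitely many actions, Li et al. (2017) obtain a leading term of order $\sqrt{nT\log K}$ with a twice differentiable link and non-degenerate random contexts. The logistic link is treated by Jun et al. (2021) and Mason et al. (2022), whose bounds involve a warm-up quadratic in $n$, and by Bae and Lee (2026).

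For unknown links, Dey et al. (2026) extend the random-action setting to non-monotone functions. Ma and Cai (2025) and Arya and Ong (2026) study models with a separate index for each arm. Rajaraman et al. (2024) work on the unit ball. On convex bodies with convex links, Lattimore (2021) proves regret $\tilde O(n\sqrt T)$, and Bakhtiari et al. (2025) and Li (2026) analyze Thompson sampling. Lattimore's argument pays for the entropy of $\theta$, because a mixture of single-index functions is not single-index. This cost does not shrink to $\log K$ on a finite set.

Our starting point is the algorithm of Zhang et al. (2025), who use spanners (Hazan and Karnin, 2016) because least squares does not preserve one-sided information. Their regret bound, for a linear link, has leading term of order $n\sqrt T$. Schlisselberg et al. (2026) continue that study of delays.

We borrow several other tools. Randomized truncation comes from Rhee and Glynn (2015), and adaptive accuracy near a threshold from Giles and Haji-Ali (2019). The allocation of effort in our audit follows Levin (1987); see also Andoni et al. (2011). Regressing threshold indicators on features is related to sliced inverse regression and cumulative slicing (Li, 1991; Zhu et al., 2010). The reweighting step follows Clarkson (1995) and Freund (1995).

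## 2 Preliminary

We write $\mathcal U(I)$ for the uniform distribution on $I$ and $H^+$ for the pseudo-inverse of $H$. Logarithms are natural unless marked otherwise. The notation $\tilde O(\cdot)$ hides polylogarithmic factors in $n$, $\kappa$ and $T$, but no dependence on $K$.

**Single-index bandits.** The learner is given a set $\mathcal A\subset\mathbb R^n$ of $K\ge2$ actions, a horizon $T\ge2$ and a number $\kappa\ge1$. Each pull of $a$ returns an independent loss in $[0,1]$, drawn from a fixed distribution with mean
$$\mu_a=f(\langle a,\theta\rangle).$$
The difference quotients of $f:\mathbb R\to\mathbb R$ are positive and lie within a factor $\kappa$ of one another. This is only needed on an interval containing the scores, since $f$ can be extended linearly. We assume no bound on the norms of $\theta$ or the actions.

With $\mu^\star=\min_a\mu_a$, the regret is
$$\mathrm{Reg}=\mathbb E\Big[\sum_{t=1}^T(\mu_{a_t}-\mu^\star)\Big].$$
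Let $\Delta_{\min}$ be the smallest positive value of $\mu_a-\mu^\star$.

After rescaling $\theta$, the slopes of $f$ lie in $[1/\kappa,1]$. The inverse $g=f^{-1}$ is then absolutely continuous, with $1\le g'\le\kappa$ and $g(\mu_a)=\langle a,\theta\rangle$. For any interval $I$ containing $\mu_b$ and $c$,
$$g(\mu_b)-g(c)=\int_I g'(y)\big(\mathbf 1\{\mu_b>y\}-\mathbf 1\{c>y\}\big)\,dy.\tag{1}$$

**Probes.** Our algorithms see the losses only through confidence intervals for single actions. Let $\beta=\log(2T)$. For $r\in(0,1]$, the call $\mathrm{Probe}(b,r)$ pulls $b$ exactly $\lceil\beta/r^2\rceil\le2\beta/r^2$ times. It returns $[\hat\mu-r,\hat\mu+r]$, where $\hat\mu$ is the average loss.

By Hoeffding's inequality, this interval misses $\mu_b$ with probability at most $1/(2T^2)$. Consider a modified run in which $\hat\mu$ is always clipped to $[\mu_b-r,\mu_b+r]$. At most $T$ probes start within the horizon, so the regrets of the two runs differ by at most $1$.

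All our analysis concerns the modified run, continued past round $T$. In that run every interval contains $\mu_b$, and distinct probes are independent given their inputs.

## 3 First Step: A Known Link

Both of our algorithms use the same outer loop. It keeps an active set and a *window* that contains the expected losses of all active actions.

> **Algorithm 1: Phased elimination**
>
> Start with $\mathcal B=\mathcal A$ and $I=[0,1]$. For $h=1,\frac12,\frac14,\dots$:
> 1. Compute $\hat\mu=\mathrm{Estimate}(\mathcal B,I)$ and $B=\min_{a\in\mathcal B}\hat\mu(a)$.
> 2. Remove from $\mathcal B$ every $a$ with $\hat\mu(a)>B+h/4$.
> 3. Set $I=[B-h/8,\,B+3h/8]$.

We write the current window as $I=[y_0,y_0+h]$. The input $(\mathcal B,I)$ is *valid* if $\mu_a\in I$ for all $a\in\mathcal B$. A call to Estimate *succeeds* if $|\hat\mu(a)-\mu_a|\le h/8$ for all $a\in\mathcal B$. Our task is to succeed with about $n\log K/h^2$ pulls.

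Zhang et al. (2025) estimate all active actions while playing only a subset of the following kind.

**Definition 3.1** (Hazan and Karnin, 2016). A set $\mathcal S\subseteq\mathcal B$ is a *volumetric spanner* of $\mathcal B$ if each $a\in\mathcal B$ equals $\sum_{b\in\mathcal S}\lambda^{(a)}_b b$ for some coefficients with $\|\lambda^{(a)}\|_2\le1$.

**Proposition 3.2** (Bhaskara et al., 2023). *Every finite subset of $\mathbb R^n$ has a volumetric spanner of size at most $3n$, and one can be found in polynomial time.*

**Challenges.** We have $g(\mu_a)=\sum_b\lambda_b^{(a)}g(\mu_b)$. Intervals of radius $r$ on the spanner therefore give intervals of radius $\kappa\sqrt{3n}\,r$ elsewhere. Reaching accuracy $h$ in this way takes order $n^2/h^2$ pulls. The individual errors need not cancel, since $g(\hat\mu)$ can have a bias comparable to its standard deviation near a kink of $g$.

**Our ideas.** By (1), it is enough to decide whether $\mu_b>y$ for a random threshold $y$. Most thresholds are far from $\mu_b$, and a coarse interval decides them. We pursue the remaining ones with small probability and reweight the answer. The procedure has an integer depth $J$.

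> **Algorithm 2: $\mathrm{Compare}(b,y)$**
>
> For $\ell=1,\dots,J$:
> 1. Call $\mathrm{Probe}(b,2^{-\ell}h)$.
> 2. If the interval lies strictly above $y$, return $2^{\ell-1}$. If it lies strictly below $y$, return $0$.
> 3. Otherwise toss a fair coin, and return $0$ on tails.
>
> If the loop ends, return $0$.

For a known link, Estimate sets $J=\lceil\log_2(64\kappa\sqrt n)\rceil$ and computes a spanner $\mathcal S$ of $\mathcal B$. One sample consists of independent draws $b\sim\mathcal U(\mathcal S)$ and $y\sim\mathcal U(I)$, followed by $Z=\mathrm{Compare}(b,y)$. For every $a\in\mathcal B$, it yields
$$X_a=g(y_0)\sum_{b'\in\mathcal S}\lambda_{b'}^{(a)}+|\mathcal S|\,\lambda_b^{(a)}\,h\,g'(y)\,Z.$$
Estimate takes $\Theta(\kappa^2nJ\log(KT))$ samples. It returns $f$ applied to the median-of-means estimate of $\mathbb EX_a$.

**Theoretical performance.** This gives the following guarantee.

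**Theorem 3.3.** *For a known link, Algorithm 1 satisfies $\mathrm{Reg}=O(\min\{\sqrt{C_1T},\,C_1/\Delta_{\min}\})$, where*
$$C_1=\kappa^2n\log(KT)\log(2T)\log^2(2\kappa n).$$

### 3.1 Analysis

We use two lemmas, both proved in Appendix A. The first reduces regret to estimation.

**Lemma 3.4.** *Let $C\ge1$. Suppose that on every valid input, Estimate succeeds with probability at least $1-T^{-2}$ and makes at most $C/h^2$ pulls in expectation. Then $\mathrm{Reg}=O(\min\{\sqrt{CT},\,C/\Delta_{\min}\})$.*

The second says that the bias of a comparison falls exponentially in $J$, while its variance and cost grow only linearly.

**Lemma 3.5.** *Fix $b$, let $y\sim\mathcal U(I)$ and $Z=\mathrm{Compare}(b,y)$, and put $p(b,y)=\mathbb E[Z\mid y]$. Then $p(b,y)\in[0,1]$, and*
$$\mathbb E\big|p(b,y)-\mathbf 1\{\mu_b>y\}\big|\le2^{1-J},\qquad\mathbb EZ^2\le4J.$$
*The expected number of pulls is at most $32\beta J/h^2$.*

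*Proof of Theorem 3.3.* By (1) with $c=y_0$ and Lemma 3.5,
$$|\mathbb EX_a-g(\mu_a)|\le\|\lambda^{(a)}\|_1\,\kappa h\,2^{1-J}\le h/16,\qquad\mathrm{Var}(X_a)\le12\kappa^2nJh^2.$$
Median-of-means reaches error $\varepsilon$ with probability $1-\delta$ from $O(\mathrm{Var}(X_a)\varepsilon^{-2}\log(1/\delta))$ samples. Take $\varepsilon=h/16$ and $\delta=1/(KT^2)$. Since $f$ is $1$-Lipschitz, a union bound shows that Estimate succeeds with probability at least $1-T^{-2}$. It makes $O(C_1/h^2)$ pulls in expectation, so Lemma 3.4 applies. ∎

## 4 Extension to an Unknown Link

The estimator above uses $g'$, which we no longer know.

**Challenges.** In general the link cannot be identified: if the actions are linearly independent, every link fits the data. An approximate link is also of limited use. Extrapolation can magnify a uniform error by a factor $\sqrt n$, as it does in misspecified linear bandits (Lattimore et al., 2020).

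**Our ideas.** We use the spanner representation to *check* a prediction. Suppose that $a=\sum_b\lambda_bb$ with $\sum_b\lambda_b=1$, and that $c\in I$ is a prediction of $\mu_a$. By (1),
$$|\mu_a-c|\le|g(\mu_a)-g(c)|\le\kappa\int_I\Big|\sum_b\lambda_b\big(\mathbf 1\{\mu_b>y\}-\mathbf 1\{c>y\}\big)\Big|\,dy.\tag{2}$$
Neither $g$ nor $\theta$ appears on the right. The absolute value also lies outside the sum over $b$, so cancellation among the coefficients is kept.

To make (2) small, we represent $a$ using only actions with the same prediction. Let $q$ be a distribution with full support on $\mathcal B$, and let $c:\mathcal B\to I$ be a predictor. A *group* is a nonempty level set $G$ of $c$. Write $q_G$ for $q$ conditioned on $G$. With $\tilde a=(a,1)$, define for $a,b\in G$
$$H_G=\mathbb E_{b\sim q_G}[\tilde b\tilde b^\top],\qquad\lambda_a(b)=\tilde a^\top H_G^+\tilde b,\qquad v_a=\lambda_a(a).$$
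Since $\tilde a$ lies in the range of $H_G$,
$$\mathbb E_{b\sim q_G}[\lambda_a(b)\tilde b]=\tilde a,\qquad\mathbb E_{b\sim q_G}[\lambda_a(b)^2]=v_a,\qquad\mathbb E_{a\sim q_G}[v_a]\le n+1.\tag{3}$$
This is an averaged form of Definition 3.1. There, the coefficients $|\mathcal S|\lambda_b^{(a)}$ have second moment at most $3n$ under $\mathcal U(\mathcal S)$.

The new version of Estimate repeats three steps. It learns a predictor that is accurate on average under $q$. It flags the actions whose certificate (2) appears large. It then doubles their weights.

Let $J$ be the least positive integer with $2^J\ge2^{29}\kappa^2nJ^4$, and let $N$ be the least power of two with $N\ge2^{19}\kappa J^3$. Then $J=O(\log(2\kappa n))$, $2^J=O(\kappa^2nJ^4)$ and $N\le2^J$. Set
$$\tau=\frac1{40\kappa J},\qquad w=\frac hN,\qquad\rho_r=\frac{w^2}{rh},\qquad m_r=\Big\lceil\frac{c_0n}{\rho_r}\log\frac2{\rho_r}\Big\rceil,$$
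where $c_0$ is the absolute constant of Fact B.1.

> **Algorithm 3: $\mathrm{Estimate}(\mathcal B,I)$ for an unknown link**
>
> For $s=1,\dots,S$, where $S=\lceil20\log(2KT^2)\rceil$:
> 1. Set $q_s(a)\propto2^{F(a)}$, where $F(a)$ counts the earlier iterations of this call that flagged $a$.
> 2. Compute $c_s=\mathrm{Predict}(q_s)$ and run $\mathrm{Audit}(q_s,c_s)$.
>
> For each $a$, return a median of $c_1(a),\dots,c_S(a)$.
>
> **$\mathrm{Predict}(q)$.** For each $r\in\{w,2w,4w,\dots,h\}$:
> 1. Draw $m_r$ actions independently from $q$, and probe each with radius $r$.
> 2. For each $y\in\{y_0+r,y_0+2r,\dots,y_0+h\}$, find a halfspace $L_{r,y}$ by linear programming. It must contain the drawn actions whose interval is strictly above $y$, and exclude those whose interval is strictly below $y$. If there is none, take any halfspace.
> 3. Set $c^{(r)}(a)=y_0+r\,|\{y:a\in L_{r,y}\}|$.
>
> Start from $c(a)=c^{(w)}(a)$. For $r=2w,4w,\dots,h$ in turn, move $c(a)$ to the nearest point of $[c^{(r)}(a)-3r,\,c^{(r)}(a)+3r]$. Return $c$.
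>
> **$\mathrm{Audit}(q,c)$.** Flag every $a$ with $v_a>64n$. For each group $G$ and each level $i=0,\dots,J-1$, run $6\cdot2^i$ independent trials of the following form:
> 1. Draw one threshold $y\sim\mathcal U(I)$, and draw $2^{J-i}$ actions $b_j$ independently from $q_G$.
> 2. Compute $Z_j=\mathrm{Compare}(b_j,y)$ for each $j$.
> 3. Flag every $a\in G$ with $|\hat\Lambda_a|>\tau2^i$, where
> $$\hat\Lambda_a=2^{i-J}\sum_j\lambda_a(b_j)Z_j-\mathbf 1\{c(a)>y\}.$$

**Theoretical performance.** Our main result is the following.

**Theorem 4.1.** *For an unknown link, Algorithm 1 with Algorithm 3 runs in time polynomial in $K$, $n$, $\kappa$ and $T$. It satisfies $\mathrm{Reg}=O(\min\{\sqrt{C_2T},\,C_2/\Delta_{\min}\})$, where*
$$C_2=\kappa^3n\log(KT)\log(2T)\log^{10}(2\kappa n).$$

### 4.1 Analysis

Fix a valid input $(\mathcal B,I)$ and a distribution $q$ with full support. Lemmas 4.2 and 4.4 are proved in Appendix B.

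**Step 1.** The set $\{a:\mu_a\ge y\}$ is cut out by a halfspace, whatever the link. Predict can therefore learn it at a cost linear in $n$. Using several radii makes large errors rare.

**Lemma 4.2.** *Predict makes $O(n\beta N^3\log N/h^2)$ pulls. Its output takes at most $N+1$ values, all in $I$. For every $r>0$,*
$$\mathbb E\big[q(\{a:|c(a)-\mu_a|\ge r\})\big]\le(14w/r)^2.$$

This guarantee says nothing about any particular action. The optimal action may be among those that are badly predicted.

**Step 2.** The certificate (2) exposes such actions. For $a$ in a group $G$, define
$$\Lambda_a(y)=\mathbb E_{b\sim q_G}\big[\lambda_a(b)\mathbf 1\{\mu_b>y\}\big]-\mathbf 1\{c(a)>y\},\qquad W_a=\mathbb E_{y\sim\mathcal U(I)}|\Lambda_a(y)|.$$

**Lemma 4.3.** *Every $a\in\mathcal B$ satisfies $|\mu_a-c(a)|\le\kappa hW_a$. Moreover, in expectation over Predict,*
$$\mathbb E\Big[\sum_aq(a)W_a\Big]\le\frac{28\log N}N.$$

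*Proof.* By (3), the coefficients $q_G(b)\lambda_a(b)$ represent $a$ and sum to one. The first claim is therefore (2).

For the second claim, let $c_G$ be the value of $c$ on $G$, and put
$$\phi_y(b)=\mathbf 1\{\mu_b>y\}-\mathbf 1\{c_G>y\}.$$
Then $\Lambda_a(y)=\tilde a^\top H_G^+\,\mathbb E_{b\sim q_G}[\tilde b\,\phi_y(b)]$. As a function of $a$, this is the orthogonal projection of $\phi_y$ onto the affine functions in $L^2(q_G)$. Its norm is thus at most that of $\phi_y$.

Also, $\phi_y(b)\ne0$ only if $y$ lies between $\mu_b$ and $c_G$. Hence
$$\mathbb E_{a\sim q_G}|\Lambda_a(y)|\le\|\phi_y\|_{L^2(q_G)}\le\sqrt{q_G(\{b:|\mu_b-c_G|\ge|y-c_G|\})}.$$
Averaging over $y$ gives
$$\mathbb E_{a\sim q_G}W_a\le\frac2h\int_0^h\sqrt{q_G(\{b:|\mu_b-c_G|\ge r\})}\,dr.$$
Now average over the groups and over Predict. By concavity of the square root and Lemma 4.2, the result is at most
$$\frac2h\int_0^h\min\Big\{1,\frac{14w}r\Big\}\,dr=\frac{28}N\Big(1+\log\frac N{14}\Big)\le\frac{28\log N}N.\qquad∎$$

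The dimension does not enter this bound. The projection has removed the factor $\sqrt n$ that comes from adding up interval widths.

**Step 3.** It remains to detect large values of $W_a$. They can come from moderate values of $|\Lambda_a(y)|$ at many thresholds, or from very large values at a few. Level $i$ of Audit looks for values of order $\tau2^i$ on a $2^{-i}$ fraction of the thresholds. Larger values need fewer samples, so all levels have the same expected cost.

**Lemma 4.4.** *Audit makes $O(N2^JJ^2\beta/h^2)$ pulls in expectation, and it has the following properties.*

1. *Given $c$, each $a$ with $|\mu_a-c(a)|>h/8$ is flagged with probability at least $7/8$.*
2. *In expectation over Predict and Audit, the flagged actions have $q$-mass at most $1/8$.*

**Combining everything.** We now prove Theorem 4.1. Iteration $s$ multiplies $\sum_a2^{F(a)}$ by one plus the $q_s$-mass of the flagged actions. By part 2 of Lemma 4.4, after $S$ iterations
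$$\mathbb E\sum_a2^{F(a)}\le K(9/8)^S.$$
Let $U(a)$ count the iterations in which $|c_s(a)-\mu_a|>h/8$ and $a$ is not flagged. Part 1, applied conditionally in each iteration, gives $\mathbb E\,2^{U(a)}\le(9/8)^S$.

By Markov's inequality, the probability that some action has $F(a)\ge S/4$ or $U(a)\ge S/4$ is at most
$$2K(9/8)^S2^{-S/4}\le2Ke^{-S/20}\le T^{-2}.$$
Outside this event, more than half of the predictions for each action are within $h/8$ of its expected loss. The same is then true of their median, so Estimate succeeds.

By Lemmas 4.2 and 4.4, one iteration makes $O(\kappa^3nJ^{10}\beta/h^2)$ pulls in expectation. The $S$ iterations thus make $O(C_2/h^2)$, and Lemma 3.4 gives the regret bound. The computation consists of polynomially many linear programs and matrix operations. ∎

## 5 Lower Bounds and Further Consequences

The following bounds hold even when the link is known and the losses are Bernoulli. The first is the standard product construction for linear bandits. Appendix C proves both.

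**Proposition 5.1.**

1. *If $2\le n\le K\le2^n$ and $T\ge n\log_2K$, every algorithm has regret $\Omega(\sqrt{nT\log K/\log n})$ on some instance with $\kappa=1$ and at most $K$ actions.*
2. *If $n\lceil\kappa^2\rceil<e^{n/16}$, $n\ge2$ and $T\ge\kappa^2n$, every algorithm has regret $\Omega(\kappa\sqrt{nT})$ on some instance with $n\lceil\kappa^2\rceil$ actions.*

For constant $\kappa$, the minimax regret with an unknown link is therefore $\tilde\Theta(\sqrt{nT\log K})$ throughout the range of part 1.

Because our algorithm only uses intervals for single actions, it also applies in two other settings.

**Corollary 5.2.**

1. *Let $\mu_a=\varrho(P_a)\in[0,1]$ be a functional of the loss distribution $P_a$, both in the model and in the regret. Suppose that $\varrho$ is $\Gamma$-Lipschitz for the supremum distance between distribution functions, with $\Gamma\ge1$. Then the regret bound of Theorem 4.1 holds with $\Gamma^2C_2$ in place of $C_2$.*
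2. *Suppose that each loss is reported, together with its round, after at most $D$ rounds. The integer $D$ is known, and the delay may depend on the loss. Then the regret bound of Theorem 4.1 holds with an additional term $O(D\log(KT)\log(2\kappa n))$.*

Part 1 covers conditional value-at-risk at tail level $\alpha$, with $\Gamma=1/\alpha$. This criterion is not elicitable, so it lies outside the framework of Saux and Maillard (2023).

## 6 Conclusion

On a fixed finite action set, an unknown link with bounded slope ratio costs only logarithmic factors over the linear model. The proof turns the signed representations used by Zhang et al. (2025) into error certificates that do not depend on the link.

The exact dependence on $\kappa$ remains open, between $\kappa$ and $\kappa^{3/2}$. Our constants and logarithmic factors are large, and we make no claim about practical performance. The algorithm also relies on pulling an action repeatedly, so it does not cover action sets that change in every round.

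## A Omitted Details in Section 3

**Proof of Lemma 3.4.** Call an iteration of Algorithm 1 an *epoch*, and call it *good* if all earlier calls to Estimate succeeded. We claim that in a good epoch the input is valid and $\mathcal B$ contains an optimal action $a^\star$.

This holds at the start. After a successful call,
$$\hat\mu(a^\star)\le\mu^\star+h/8\le B+h/4,$$
so $a^\star$ survives. Every survivor has $\hat\mu(a)\in[B,B+h/4]$, and hence $\mu_a\in[B-h/8,B+3h/8]$. This window has length $h/2$, which proves the claim.

Each pull in a good epoch therefore has regret at most $h$, and has regret zero if $h<\Delta_{\min}$. Whether an epoch is good is determined before it starts, so its expected contribution on that event is at most $C/h$.

Both versions of Estimate make at least one pull, so at most $T$ epochs start within the horizon. All of them are good with probability at least $1-1/T$. Including the cost of passing to the modified run, for any $\xi>0$,
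$$\mathrm{Reg}\le2+\xi T+\sum_{h\ge\xi}\frac Ch\le2+\xi T+\frac{2C}\xi.$$
Take $\xi=\sqrt{C/T}$ for the first bound. For the second, take $\xi=\Delta_{\min}$, in which case the term $\xi T$ is absent. ∎

**Proof of Lemma 3.5.** Generate all $J$ intervals in advance, independently of $y$ and the coins. Call a level *decisive* if its interval excludes $y$.

Suppose that the first decisive level is $\ell$ and that its interval lies above $y$. The coins allow this level to be reached with probability $2^{1-\ell}$, so the conditional mean of $Z$ is $1$. In all other cases $Z=0$. Thus $p(b,y)\in[0,1]$.

Every interval contains $\mu_b$. If $\mu_b\le y$, no interval lies above $y$, and $p(b,y)=0$. If $\mu_b>y+2^{1-J}h$, then level $J$ is decisive and no interval lies below $y$, so $p(b,y)=1$. The remaining thresholds have probability at most $2^{1-J}$. This proves the bias bound.

Reaching level $\ell\ge2$ requires $\ell-1$ heads. It also requires $|\mu_b-y|\le2^{2-\ell}h$, because level $\ell-1$ was not decisive. Level $\ell$ is therefore reached with probability at most
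$$2^{1-\ell}\cdot2^{3-\ell}=16\cdot4^{-\ell},$$
and this bound also holds for $\ell=1$. A value returned at level $\ell$ has square at most $4^{\ell-1}$, and the probe at that level makes at most $2\beta4^\ell/h^2$ pulls. Summing over $\ell$ gives the other two bounds. ∎

## B Omitted Details in Section 4

We use the $\varepsilon$-net theorem in the following form.

**Fact B.1** (Blumer et al., 1989). *There is an absolute constant $c_0$ with the following property. Let $\mathcal E$ be a family of subsets of a finite set, with VC dimension at most $n+1$. Let $q$ be a distribution on that set, and let $\rho\in(0,1)$. With probability at least $1-\rho/2$, a sample of $\lceil c_0n\rho^{-1}\log(2/\rho)\rceil$ independent draws from $q$ meets every $E\in\mathcal E$ with $q(E)>\rho/2$.*

**Proof of Lemma 4.2.** Since $N^{-2}\le\rho_r\le N^{-1}$, radius $r$ uses $O(n\beta h\log N/(w^2r))$ pulls. The sum over $r$ is $O(n\beta N^3\log N/h^2)$.

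Each $c^{(r)}(a)$ lies in $I\cap(y_0+w\mathbb Z)$. Each projection moves $c(a)$ toward such a point and ends in $y_0+w\mathbb Z$. So $c$ takes at most $N+1$ values, all in $I$.

Fix a radius $r$ and a threshold $y$. We allow the empty set and $\mathbb R^n$ as halfspaces. The linear program is feasible, because $\{a:\langle a,\theta\rangle\ge g(y)\}$ meets its requirements. For a halfspace $L$, define the error set
$$E(L)=\{a\in\mathcal B\setminus L:\mu_a>y+2r\}\cup\{a\in\mathcal B\cap L:\mu_a<y-2r\}.$$
These sets are obtained from halfspaces by a symmetric difference with one fixed set and an intersection with another. Their VC dimension is therefore at most $n+1$.

No drawn action lies in $E(L_{r,y})$, because its interval has length $2r$ and contains its mean. Fact B.1 gives $\mathbb E\,q(E(L_{r,y}))\le\rho_r$.

Suppose that $a$ avoids all $h/r$ error sets at radius $r$. Then $c^{(r)}(a)$ counts every threshold below $\mu_a-2r$ and none above $\mu_a+2r$. It follows that $|c^{(r)}(a)-\mu_a|\le3r$. With probabilities taken over Predict and an independent $a\sim q$,
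$$\Pr\big(|c^{(r)}(a)-\mu_a|>3r\big)\le\frac hr\rho_r=\frac{w^2}{r^2}.$$

Now suppose that $|c^{(r')}(a)-\mu_a|\le3r'$ for every radius $r'\ge r$ used by Predict. After the step at radius $r$, the error of $c(a)$ is at most $6r$. The later steps project onto intervals containing $\mu_a$, so they cannot increase it. A union bound gives
$$\Pr\big(|c(a)-\mu_a|>6r\big)\le\frac43\cdot\frac{w^2}{r^2}.$$
For $x\in(6w,h]$, choose the radius $r$ with $6r<x\le12r$. Then
$$\Pr\big(|c(a)-\mu_a|\ge x\big)\le\frac{192w^2}{x^2}\le\Big(\frac{14w}x\Big)^2.$$
The claim is trivial for $x\le6w$ and for $x>h$. ∎

**Proof of Lemma 4.4.** There are at most $N+1$ groups, and each uses $6J2^J$ comparisons. Each comparison has a uniform threshold that is independent of its action. Lemma 3.5 and linearity of expectation give the bound on the number of pulls.

Fix $c$, a group $G$ and an action $a\in G$ with $v_a\le64n$. Define
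$$\bar\Lambda_a(y)=\mathbb E[\hat\Lambda_a\mid y]=\mathbb E_{b\sim q_G}\Big[\lambda_a(b)\big(p(b,y)-\mathbf 1\{c(a)>y\}\big)\Big].$$
Put $\gamma=1024\,nJ2^{-J}/\tau^2$. The choice of $J$ ensures that $\gamma\le1/(192J)$. We also have $16\sqrt n\,2^{-J}\le\gamma\tau/2\le\tau$.

By (3), $\mathbb E_b|\lambda_a(b)|\le8\sqrt n$. Lemma 3.5 then gives
$$\mathbb E_y|\bar\Lambda_a(y)-\Lambda_a(y)|\le16\sqrt n\,2^{-J}\le\frac{\gamma\tau}2,\qquad|\bar\Lambda_a(y)|\le8\sqrt n\le\tau2^{J+1}.\tag{4}$$

Given $y$, the pairs $(b_j,Z_j)$ in a trial are independent and identically distributed. At level $i$, therefore,
$$\mathbb E\big(\hat\Lambda_a-\bar\Lambda_a(y)\big)^2\le2^{i-J}\,\mathbb E[\lambda_a(b_1)^2Z_1^2]\le2^{i-J}\cdot4Jv_a\le256\,nJ2^{i-J}.$$
Chebyshev's inequality yields
$$\Pr\big(|\hat\Lambda_a-\bar\Lambda_a(y)|>\tau2^{i-1}\big)\le\gamma2^{-i}.\tag{5}$$

*Part 1.* Actions with $v_a>64n$ are always flagged, so let $a$ be as above, with $|\mu_a-c(a)|>h/8$. Lemma 4.3 gives $W_a>1/(8\kappa)=5J\tau$. By (4),
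$$\mathbb E_y|\bar\Lambda_a(y)|>4J\tau\ge2\tau+2J\tau.$$
On the other hand, integrating the tail over dyadic intervals up to $\tau2^{J+1}$ gives
$$\mathbb E_y|\bar\Lambda_a(y)|\le2\tau+\sum_{i=0}^{J-1}\tau2^{i+1}\Pr\big(|\bar\Lambda_a(y)|>\tau2^{i+1}\big).$$
Hence some level $i$ has $\Pr(|\bar\Lambda_a(y)|>\tau2^{i+1})>2^{-i}$.

By (5), each trial at this level flags $a$ with probability at least $(1-\gamma)2^{-i}\ge2^{-i-1}$. All $6\cdot2^i$ trials miss it with probability at most $e^{-3}<1/8$.

*Part 2.* By (3) and Markov's inequality, the actions with $v_a>64n$ have $q$-mass at most $(n+1)/(64n)\le1/32$.

Consider any other action $a$. By (4), (5) and Markov's inequality, a trial at level $i$ flags it with probability at most
$$\Pr\big(|\bar\Lambda_a(y)|>\tau2^{i-1}\big)+\gamma2^{-i}\le2^{-i}\Big(\frac{2W_a}\tau+2\gamma\Big).$$
Summing over all trials of its group gives at most $12JW_a/\tau+12J\gamma$.

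Finally, average over $a\sim q$ and over Predict. By Lemma 4.3 and $\log N\le J$, the expected flagged mass is at most
$$\frac1{32}+\frac{12J}\tau\cdot\frac{28J}N+12J\gamma\le\frac1{32}+\frac{13440}{2^{19}}+\frac1{16}<\frac18.\qquad∎$$

## C Omitted Details in Section 5

**Proof of Proposition 5.1.** Let $P_0,\dots,P_M$ be laws of the interaction, with $M\ge2$. Let $T_1,\dots,T_M$ count disjoint sets of rounds. By the inequalities of Pinsker and Jensen,
$$\frac1M\sum_{j=1}^M\mathrm{KL}(P_0\|P_j)\le\frac18\quad\Longrightarrow\quad\frac1M\sum_{j=1}^M\mathbb E_jT_j\le\frac TM+\frac T4\le\frac{3T}4.\tag{6}$$
For Bernoulli means $p,p'\in[\frac14,\frac34]$, the divergence is at most $\frac{16}3(p-p')^2$. We combine this bound with the chain rule.

*Part 1.* Let
$$k=\min\{\lfloor\log K/\log n\rfloor,\lfloor n/2\rfloor\},\qquad M=\lfloor n/k\rfloor,\qquad\delta=\tfrac18\sqrt{M/T}.$$
Form $k$ disjoint blocks of $M$ coordinates. An action selects one coordinate from each block, so there are $M^k\le K$ actions.

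Plant one uniformly random coordinate in each block. The mean loss of an action is $\frac12$ minus $\delta$ times the number of planted coordinates it selects. The link is affine, and $k\delta\le\frac18$.

Fix a block and condition on the planted coordinates of the others. Let $P_j$ plant coordinate $j$ in this block, and let $P_0$ plant none. Let $T_j$ count the rounds that select coordinate $j$. The average divergence is at most $\frac{16}3\delta^2T/M\le\frac18$.

By (6), each block contributes regret at least $\delta T/4$ on average. The total is $k\delta T/4=\Omega(\sqrt{nkT})$, and $k=\Omega(\log K/\log n)$.

*Part 2.* Let $M=n\lceil\kappa^2\rceil$, and let $a_1,\dots,a_M$ be the union of $\lceil\kappa^2\rceil$ independent uniformly random orthonormal bases. Two vectors from different bases have inner product above $\frac12$ in absolute value with probability at most $2e^{-n/8}$. Since $M^2e^{-n/8}<1$, we can fix the bases so that $|\langle a_i,a_j\rangle|\le\frac12$ for all $i\ne j$. Note that $\sum_j\langle a_i,a_j\rangle^2=M/n$ for every $i$.

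Put $\delta=\frac1{10}\sqrt{n/T}$ and
$$f(x)=\tfrac12+\delta x+(\kappa-1)\delta\min\{0,x+\tfrac12\}.$$
This link has slope ratio $\kappa$. Let $P_j$ use $\theta=-a_j$, let $P_0$ use $\theta=0$, and let $T_j$ count the pulls of $a_j$. All means are within $\kappa\delta\le\frac1{10}$ of $\frac12$.

For any action, the squared deviation of its mean from $\frac12$, averaged over $j$, is at most
$$\frac{\delta^2}n+\frac{\kappa^2\delta^2}M\le\frac{2\delta^2}n.$$
The average divergence is thus at most $\frac{32}3\delta^2T/n\le\frac18$. Under $P_j$, every action other than $a_j$ has gap at least $\kappa\delta/2$. By (6), the average regret is at least $\kappa\delta T/8=\kappa\sqrt{nT}/80$. ∎

**Proof of Corollary 5.2.** For part 1, set $\beta=\Gamma^2\log(2T)$ and center each probe at $\varrho$ of the empirical distribution. With $m$ samples, the empirical distribution function has supremum error above $\varepsilon$ with probability at most $2e^{-2m\varepsilon^2}$ (Massart, 1990). Taking $\varepsilon=r/\Gamma$ shows that a probe fails with probability at most $1/(2T^2)$. The rest of the analysis uses only the accuracy, independence and cost of the probes.

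For part 2, arrange the probes of each iteration of Algorithm 3 in $J+1$ batches. One batch serves Predict, and one serves each depth $\ell$ of Compare. After a batch, play any active action for $D$ rounds and discard the losses of those rounds.

All losses of the batch have then arrived, so the probes have the same law as without delay. In a good epoch, waiting adds regret at most $S(J+1)Dh$. The window lengths sum to at most $2$, which gives the stated term. ∎
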